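# On Error Propagation in Ranking through Iterated Choice and the Uniqueness of Optimal Choice Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Ranking through iterated choice* (RIC) orders a set of labels by repeatedly selecting one label and removing it. We ask which choice functions keep the position error of this procedure within the smallest possible multiple of the error of the underlying pairwise classifiers. The pairwise implementation of Hüllermeier and Fürnkranz admits no such bound: two wrong classifiers can move the target to the last position. If the next label is sampled from the same coupled probabilities, however, the expected position error equals the pairwise error, and no other choice function has this property. For deterministic choice, the best factor is 2. Our main result is that, when several target labels are allowed, Kemeny's rule is essentially the only choice function that attains it. Consequently, every optimal deterministic choice function is NP-hard to evaluate, although simple voting attains the same factor without iteration. The proof also yields a characterization of Kemeny's rule by two axioms, without reinforcement, neutrality, monotonicity, or continuity.

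## 1 Introduction

A common way of predicting a ranking is to learn one classifier for each pair of labels and to combine the outputs by a ranking procedure. Since some classifiers will be wrong, it matters how strongly this procedure amplifies their errors. For the task of placing target labels ahead of all others, Balcan et al. [3] showed that sorting by votes amplifies them by a factor of at most 2. Ailon and Mohri [1] showed that no deterministic procedure does better, and that randomized QuickSort achieves the factor 1.

Hüllermeier and Fürnkranz [7] proposed a different kind of procedure for minimizing the *position error*, that is, the position of the target in the predicted ranking. Their *ranking through iterated choice* (RIC) selects the most promising label, removes it, and solves the smaller problem afresh. Its pairwise implementation, RIC-P, selects the most probable label under the coupling method of Wu, Lin, and Weng [11]. RIC is motivated by the inaccuracy of learned probabilities, but its theoretical justification in [7] concerns correct ones.

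In this paper, we study what happens when the classifiers are wrong: *which choice functions make iterated choice as insensitive to errors as possible?* To our knowledge, this question has not been considered before. It has an essentially unique answer in both the randomized and the deterministic case.

First, the only choice function with factor 1 samples from the solution of the linear system used in RIC-P. Selecting the largest component of that solution, as RIC-P does, gives no finite factor. Second, a deterministic choice function with factor 2 must compute Kemeny rankings [8]. Thus, a guarantee that voting provides in quadratic time becomes NP-hard to provide by deterministic iterated choice.

Section 2 introduces the setting, and Section 3 determines how much error RIC-P tolerates. Randomized and deterministic choice are treated in Sections 4 and 5, respectively, and Section 6 lists open problems. The main theorem is proved in Appendix A.

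## 2 Iterated Choice from Pairwise Preferences

### 2.1 Problem Setting

Labels are drawn from an infinite supply. A *preference relation* on a finite set $C$ of labels consists of numbers $R(i,j)\in[0,1]$ with $R(i,j)+R(j,i)=1$ for $i\ne j$. These are the outputs of the pairwise classifiers for one query instance.

A *choice function* assigns to every such relation a probability distribution on $C$. It is *deterministic* if this distribution is always concentrated on one label. RIC draws the first label from the distribution, restricts $R$ to the remaining labels, and repeats. We denote the resulting ranking by $\tau$.

### 2.2 The Error Factor

For a set $Y\subseteq C$ of target labels, define the *position error* and the *pairwise error* by

$$\mathrm{PE}(\tau,Y)=\#\{(j,y)\mid j\notin Y,\ y\in Y,\ j\text{ precedes }y\},\qquad e(R,Y)=\sum_{j\notin Y,\ y\in Y}R(j,y).$$

For a single target, PE is the position error of [7], counted from zero. For several targets, it is the unnormalized bipartite ranking loss of [1, 3]. If $R$ takes values in $\{0,1\}$, then $e(R,Y)$ counts the classifiers that prefer a non-target to a target. We abbreviate $\ell_i=e(R,\{i\})$.

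A choice function has *factor* $c$ if

$$\mathbb E\,\mathrm{PE}(\tau,Y)\le c\cdot e(R,Y)\qquad\text{for all }C,\ R,\ Y.$$

### 2.3 Pairwise Coupling

The linear system of RIC-P, equation (21) in [7], can be written as

$$p_i\,\ell_i=\sum_{j\ne i}R(i,j)\,p_j\quad(i\in C),\qquad \sum_{i\in C}p_i=1. \tag{1}$$

It describes the stationary distribution of the Markov chain that moves from $j$ to $i$ at rate $R(i,j)$ [11]. Between any two labels, at least one of the two rates is positive. Hence the chain has only one closed class, and (1) determines a unique probability vector. In each round, RIC-P solves (1) for the remaining labels and selects one with maximal $p_i$.

## 3 Limitations of RIC-P

RIC-P tolerates any pairwise error below 2, regardless of the number of labels, and can fail completely at 2.

**Theorem 1** *Consider RIC-P with a single target $y$ and arbitrary tie breaking.*

*(a) For every $m\ge4$, there is a $\{0,1\}$-valued relation on $m$ labels with $\ell_y=2$ for which $y$ is ranked last.*

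*(b) If $\ell_y\le2-\delta$ with $\delta>0$, then $\mathrm{PE}(\tau,\{y\})\le104/\delta^2$.*

**Proof:** (a) Let $n=m-3$. Take the linear order $y\succ v_1\succ\dots\succ v_n\succ b_1\succ b_2$, and reverse the pairs $(y,b_1)$ and $(y,b_2)$. Substitution shows that, up to normalization, (1) is solved by

$$p_y=1,\qquad p_{v_k}=\frac{2(n+1)}{n\,k(k+1)},\qquad p_{b_1}=\frac{n+2}{n(n+1)},\qquad p_{b_2}=\frac1{n+1}.$$

The unique maximum is $p_{v_1}=1+1/n$. Removing $v_1$ leaves the same example with $n-1$ in place of $n$, so all $v_k$ are selected first. Then $b_1$ and $b_2$ follow, each being preferred to all remaining labels.

(b) Let $r_j=R(j,y)$. Consider a round in which $y$ is still present and $v\ne y$ is selected. Let $J$ contain the other remaining labels, and let $p$ and $\ell$ refer to this round. The equations (1) for $y$ and $v$ give

$$p_y\ell_y=p_v(1-r_v)+\sum_{j\in J}p_j(1-r_j),\qquad p_v(1-r_v)\le p_yr_v+\sum_{j\in J}p_jR(v,j).$$

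Since $R(v,j)\le(1-r_j)+r_jR(v,j)$, it follows that

$$2p_v(1-r_v)\le p_y(\ell_y+r_v)+\sum_{j\in J}p_jr_jR(v,j).$$

Dividing by $p_v\ge p_y$, we obtain

$$\delta\le3r_v+\sum_{j\in J}\frac{p_j}{p_v}\,r_jR(v,j).$$

By (1), we have $p_j\ell_j\le1$ and $1=p_y+p_y\ell_y+\sum_{j\ne y}p_jr_j\le5p_v$. Labels with $\ell_j>20/\delta$ therefore satisfy $p_j/p_v\le\delta/4$, and together contribute at most $\delta/2$. Thus,

$$\frac\delta2\le3r_v+\sum_{j\in J:\ \ell_j\le20/\delta}r_jR(v,j).$$

Now sum over all rounds before $y$ is selected. The first term contributes at most 6. Removing $v$ decreases $\ell_j$ by $R(v,j)$, so each label $j$ contributes at most $20r_j/\delta$ to the second term. The number of rounds is therefore at most $12/\delta+80/\delta^2\le104/\delta^2$. □

The failure in (a) is caused by the iteration. For $n\ge2$, solving (1) once and sorting would put the target in second place.

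## 4 Randomized Choice

### 4.1 The Optimal Choice Function

Let *Markov sampling* be the choice function that selects $i$ with the probability $p_i$ given by (1). Ragain and Ugander [10] used repeated selection from such Markov chains as a statistical model for ranking data. The following theorem shows that it also transfers errors without loss.

**Theorem 2** *Markov sampling satisfies $\mathbb E\,\mathrm{PE}(\tau,Y)=e(R,Y)$ for all $R$ and $Y$. No choice function has a factor below 1, and no other choice function has factor 1, even for single targets only.*

**Proof:** Consider any choice function for which the equality holds for single targets on all proper subsets of $C$, and let $p$ be its distribution on $C$. Conditioning on the first choice gives

$$\mathbb E\,\mathrm{PE}(\tau,\{i\})=\sum_{j\ne i}p_j\bigl(1+\ell_i-R(j,i)\bigr)=\ell_i+\Bigl[\sum_{j\ne i}R(i,j)p_j-p_i\ell_i\Bigr]. \tag{2}$$

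For Markov sampling, the bracket vanishes, so the equality for single targets follows by induction. It extends to any $Y$, because both $\mathrm{PE}(\tau,Y)$ and $e(R,Y)$ are obtained by summing their values for the single targets in $Y$ and subtracting $\binom{|Y|}2$.

Conversely, every ranking satisfies $\sum_i\mathrm{PE}(\tau,\{i\})=\binom{|C|}2=\sum_i\ell_i$. This excludes factors below 1, and shows that factor 1 forces equality for every single target and every relation. All brackets in (2) then vanish, which is (1). □

Suppose that a single target is random, with probabilities $q_i$. The smallest possible expectations of the position error and of the pairwise error are then both $\sum_{i<j}\min(q_i,q_j)$. Theorem 2 therefore equates the excess risks as well. Since the pairwise error is minimized by hard decisions, probability estimates should be rounded to $\{0,1\}$ before sampling.

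The equality also survives retraining of the classifiers between rounds, called *empirical conditioning* in [7]. Let $R$ change after each round in any way that depends on the past. Charge each pair $(j,y)$ its error $R(j,y)$ in the round in which the first of its two labels is selected. While $y$ is present, the expected charge in a round is $p_y\ell_y+\sum_{j\ne y}p_jR(j,y)$. By (1), this equals $1-p_y$, the probability of a futile trial.

### 4.2 The Distribution of the Position Error

Randomization rarely produces long searches.

**Theorem 3** *Let $X=\mathrm{PE}(\tau,\{y\})$ under Markov sampling, and let $\ell=\ell_y$. For every integer $k\ge0$,*

$$\mathbb P(X>k)\le\mathbb E(X-k)^+\le\ell\Bigl(\frac{\ell}{1+\ell}\Bigr)^k.$$

**Proof:** Let $a_k=\mathbb E(X-k)^+$, so that $a_0=\ell$. If $y$ survives $k\ge1$ rounds, its pairwise error among the remaining labels is at most $\ell$. Theorem 2 gives $a_k\le\ell\,\mathbb P(X\ge k)=\ell(a_{k-1}-a_k)$, and the claim follows. □

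QuickSort has the same mean but no such tail bound. In the example of Theorem 1(a), its first pivot is $b_1$ or $b_2$ with probability $2/m$, and then $X\ge m-3$.

## 5 Deterministic Choice

### 5.1 Kemeny's Rule

We now describe a relation by its skew-symmetric matrix of *margins* $M(i,j)=2R(i,j)-1$. The *score* of a label is $s(i)=\sum_{j\ne i}M(i,j)$, and the scores sum to zero. The *value* of a ranking $\pi$ is

$$\mathrm{val}_\pi(M)=\sum_{i\text{ precedes }j\text{ in }\pi}M(i,j).$$

A *Kemeny ranking* is a ranking of maximal value [8].

No deterministic choice function has a factor below 2, as two labels with $R(i,j)=1/2$ show. The factor 2 is attained by always selecting the first label of a Kemeny ranking. Indeed, RIC then returns a Kemeny ranking $\tau$. Moving $Y$ to the front reverses exactly the pairs $(j,y)$ counted by $\mathrm{PE}(\tau,Y)$, and cannot increase the value. Hence $R(j,y)$ averages at least $1/2$ over these pairs. Both facts are essentially known [1, 3]. Our main result is the converse.

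**Theorem 4** *Consider any deterministic choice function with factor 2.*

*(a) RIC returns the Kemeny ranking of $M$ whenever that ranking is unique and $\sum_{i<j}|M(i,j)|<1$. This remains true if the choice function is defined only for rational relations.*

*(b) If the choice function is measurable, then RIC returns the Kemeny ranking for Lebesgue-almost every preference relation.*

Appendix A contains the proof. It uses only two properties of the ranking $f(M)$ returned by RIC.

- **(A1)** Deleting the first label of $f(M)$ from $M$ leaves the ranking of the other labels unchanged.
- **(A2)** Every initial segment of $f(M)$ has nonnegative total score.

Property (A1) holds by construction. For (A2), let $Y$ be the complement of the initial segment. Then $\mathrm{PE}(f(M),Y)=|Y|\,|C\setminus Y|$, whereas

$$2e(R,Y)=|Y|\,|C\setminus Y|+\sum_{j\notin Y}s(j).$$

On a single matrix, the two properties leave considerable freedom. The idea of the proof is to add a label that makes all scores nearly zero. Small changes to its margins then control which label can be selected first. By (A1), this links the rankings obtained by deleting different labels.

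### 5.2 Computational Complexity

**Corollary 5** *Every deterministic choice function with factor 2 is NP-hard to evaluate on rational inputs, under Turing reductions.*

**Proof:** Finding a ranking of a tournament with the fewest backward arcs is NP-hard [2]. Given a tournament on $m\ge2$ labels, assign the $k$-th pair $i<j$ the margin $(\pm1+2^{-k})/m^2$, with the sign given by its arc. After multiplication by $m^2$, the unperturbed values of two rankings differ by a multiple of 2. Their perturbations differ by a nonzero amount smaller than 2 in absolute value. The Kemeny ranking is therefore unique and has the fewest backward arcs. By Theorem 4(a), it is found with $m$ calls of the choice function. □

### 5.3 A Characterization of Kemeny's Rule

In the language of social choice, (A1) is *independence at the top* [4], and (A2) says that every top segment has at least average Borda score.

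**Corollary 6** *Let $f$ assign a ranking to every real skew-symmetric matrix on every finite set of labels. If $f$ satisfies (A1) and (A2), then $f(M)$ is the Kemeny ranking whenever that ranking is unique.*

**Proof:** For every $\lambda>0$, the map $M\mapsto f(\lambda M)$ satisfies (A1) and (A2). Apply the proof of Theorem 4(a) to this map and the matrix $M/\lambda$, with $\lambda$ large. □

Neither property suffices alone: a fixed order of the labels satisfies (A1), and sorting by score satisfies (A2).

The classical characterizations of Kemeny's rule [12, 13] assume neutrality and *reinforcement*, which relates the outcomes for two electorates to the outcome for their union. The closest to ours is that of Young [12], who combines these with independence at both ends of the ranking. Other characterizations assume monotonicity [5], and sequential scoring rules have been characterized by relaxing Young's axioms [4, 9]. Corollary 6 presupposes a rule defined on margins for varying label sets, and it says nothing about ties. In return, it needs no axiom that compares two different inputs on the same labels.

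## 6 Concluding Remarks

Iterated choice can match the best error factors available to arbitrary ranking procedures, but in essentially one way for each. With randomization, it suffices to replace maximization by sampling in RIC-P. Without randomization, one has to compute Kemeny rankings.

Several questions remain open. Our proof of Theorem 4 uses sets of targets and valued preferences, and we do not know whether hardness persists for single targets or for $\{0,1\}$-valued relations alone. We also do not know whether measurability and the exceptional null set in part (b) can be dispensed with, apart from ties. Finally, Corollary 5 does not exclude a deterministic polynomial-time choice function with a constant factor larger than 2.

## References

[1] N. Ailon and M. Mohri. An efficient reduction of ranking to classification. In *Proceedings COLT*, 2008.

[2] N. Alon. Ranking tournaments. *SIAM Journal on Discrete Mathematics*, 20(1):137–142, 2006.

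[3] M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford, and G.B. Sorkin. Robust reductions from ranking to classification. *Machine Learning*, 72:139–153, 2008.

[4] N. Boehmer, R. Bredereck, and D. Peters. Rank aggregation using scoring rules. arXiv:2209.08856, 2022.

[5] B. Can, M. Pourpouneh, and T. Storcken. An axiomatic re-characterization of the Kemeny rule. *Review of Economic Design*, 26(3):447–467, 2022.

[6] T. Gallai. Transitiv orientierbare Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18:25–66, 1967.

[7] E. Hüllermeier and J. Fürnkranz. On loss functions in label ranking and risk minimization by pairwise learning. Manuscript.

[8] J.G. Kemeny. Mathematics without numbers. *Daedalus*, 88(4):577–591, 1959.

[9] P. Lederer. Characterizations of sequential scoring rules in rank aggregation. arXiv:2612.04276, 2026.

[10] S. Ragain and J. Ugander. Choosing to rank. arXiv:1809.05139, 2018.

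[11] T.F. Wu, C.J. Lin, and R.C. Weng. Probability estimates for multi-class classification by pairwise coupling. *Journal of Machine Learning Research*, 5:975–1005, 2004.

[12] H.P. Young. Condorcet's theory of voting. *American Political Science Review*, 82(4):1231–1244, 1988.

[13] H.P. Young and A. Levenglick. A consistent extension of Condorcet's election principle. *SIAM Journal on Applied Mathematics*, 35(2):285–300, 1978.

## A Proof of Theorem 4

All matrices are skew-symmetric. The map $f$ is defined for entries in $[-1,1]$ and satisfies (A1) and (A2). We write $M-v$ for the deletion of a label and $M|_I$ for the restriction to $I$. By (A1), every final segment $I$ of $f(M)$ is ordered by $f(M|_I)$.

Let $[i\to j]$ be the matrix with entry 1 at $(i,j)$, entry $-1$ at $(j,i)$, and zeros elsewhere. A *triangle* is a matrix

$$\Delta(i,j,k)=[i\to j]+[j\to k]+[k\to i].$$

Fix a set $V$ of at least three labels. A *circulation* is a matrix on $V$ whose scores are all zero. Let $\mathcal E$ be the space of circulations, and $\mathcal B$ the set of those with entries in $(-1,1)$. For every $v$, the map $E\mapsto E-v$ is a linear bijection from $\mathcal E$ onto the matrices on $V\setminus\{v\}$. In particular, the triangles span $\mathcal E$.

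Moving the first label $v$ of a ranking to the end changes its value by $-2s(v)$. On a circulation $E$, the value therefore depends only on the *cyclic order*. A cyclic order $(v,\rho)$ is optimal for $E$ exactly if $\rho$ is a Kemeny ranking of $E-v$.

For a cyclic order $\sigma$, the *arc* $\sigma(q,x)$ is the set of labels passed strictly between $q$ and $x$ when going from $q$ to $x$. We say that $\sigma$ *orients* the triple $(q,b,x)$, or the corresponding triangle, if $b\in\sigma(q,x)$. Finally, for $E\in\mathcal B$, define the cyclic order

$$F_v(E)=\bigl(v,\ f(E-v)\bigr).$$

**Lemma 7** *Let $E\in\mathcal B$, $q\ne x$, $\sigma=F_q(E)$, $B=\sigma(q,x)$, and $A=\sigma(x,q)$. Let $t_i>0$ for $i\in A\cup B$, and put $\alpha=\sum_{a\in A}t_a$. Suppose that $\alpha<1+E(q,x)$, that $\alpha<t_b$ for all $b\in B$, and that*

$$E'=E+\sum_{i\in A\cup B}t_i\,\Delta(q,i,x)\in\mathcal B.$$

*Then $\sigma'=F_x(E')$ satisfies $\sigma(q,x)\subseteq\sigma'(q,x)$.*

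**Proof:** Choose $r>\alpha$ smaller than $1+E(q,x)$ and than every $t_b$, $b\in B$. Let

$$M=E+\sum_{i\in A\cup B}t_i[q\to i]+r[x\to q].$$

Then $M-q=E-q$, $M-x=E'-x$, and $|M(q,x)|<1$, so $f(M)$ is defined. The scores are $s(x)=r$ and $s(i)=-t_i$ for $i\ne q,x$. By (A2), $f(M)$ begins with $q$ or $x$.

Suppose it begins with $q$. By (A1), it then ends with the segment $\{x\}\cup A$, whose total score is $r-\alpha>0$. The complementary initial segment violates (A2).

Hence $f(M)=(x,f(E'-x))$. The initial segment of all labels before $q$ has nonnegative total score. Since $t_b>r$, it contains no $b\in B$. Thus all of $B$ follows $q$. □

For a ranking $\pi$, let $T_\pi$ be the convex cone generated by all $[i\to j]$ and $\Delta(i,j,k)$ whose labels appear in $\pi$ in the order listed. The next proof uses Gallai's edge classes, and its last paragraph is his triangle argument [6].

**Lemma 8** *Let $\pi\ne\sigma$ be rankings of a set $I$ that agree on every proper subset of $I$ which is an interval in both. If $\mathrm{val}_\pi(D)\ge\mathrm{val}_\sigma(D)$, then $D=P-S$ for some $P\in T_\pi$ and $S\in T_\sigma$.*

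**Proof:** By Farkas' lemma, it suffices to show that $\nu(D)\ge0$ for every linear functional $\nu$ that is nonnegative on $T_\pi$ and nonpositive on $T_\sigma$. For $i$ before $j$ in $\pi$, put $\nu_{ij}=\nu([i\to j])\ge0$. Form the graph on $I$ whose edges are the pairs on which $\pi$ and $\sigma$ disagree. Then $\nu_{ij}=0$ on non-edges.

Call two edges $ab$ and $ac$ *linked* if $bc$ is a non-edge. Write their three labels as $i,j,k$ in the order $\pi$. Their order in $\sigma$ is then $j,k,i$ or $k,i,j$. In both cases $\Delta(i,j,k)$ lies in both cones, so $\nu_{ij}+\nu_{jk}=\nu_{ik}$. Hence linked edges have the same value.

Consider the classes of the equivalence relation generated by linking. We show that there is only one. This proves the lemma, since $\nu$ is then a nonnegative multiple of $\mathrm{val}_\pi-\mathrm{val}_\sigma$.

Let $\Gamma$ be a class and $W$ the set of its endpoints. We claim that $W=I$. A label $k\notin W$ is adjacent to both or neither of the ends of any edge in $\Gamma$. Since $\Gamma$ is connected, $k$ is adjacent to all or none of $W$. Suppose $k$ lies between two members of $W$ in one of the rankings. Then it lies between the ends of an edge in $\Gamma$ and is adjacent to at least one of them. It is therefore adjacent to all of $W$, and lies between members of $W$ in the other ranking as well. Consequently, the smallest intervals of $\pi$ and $\sigma$ containing $W$ coincide. This common interval contains an edge, so it is $I$.

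If $W\ne I$, let $k$ be the first label of $\pi$ outside $W$, and let $J\subseteq W$ be the nonempty set of its predecessors. Every $j\in J$ is adjacent to all labels outside $W$. It is also adjacent to every $w\in W$ after $k$, because both $jk$ and $kw$ are reversed in $\sigma$. Thus $J$ is a final segment of $\sigma$, and $I\setminus J$ is a proper common interval containing an edge $kw$. This contradiction proves $W=I$.

Now suppose that there are two classes $\Gamma\ne\Gamma'$. Choose edges $ab\in\Gamma$ and $ac\in\Gamma'$. They are not linked, so $bc$ is an edge, and by symmetry we may assume $bc\notin\Gamma$. Thus $c$ is joined to both ends of $ab$ by edges outside $\Gamma$. This property passes from any edge $uv\in\Gamma$ to a linked edge $uw$. Indeed, $w\ne c$ because $cu\notin\Gamma$. The pair $cw$ is an edge, since otherwise $cu$ would be linked to $uw$. Finally, $cw\notin\Gamma$, since it is linked to $cv$. It follows that $c$ is not an endpoint of any edge in $\Gamma$, contradicting $W=I$. □

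**Lemma 9** *Let $\Omega\subseteq\mathcal B$ be open and convex, with $0\in\Omega$. Assume one of the following:*

*(i) all $F_v$ are locally constant on a dense open subset of $\Omega$;*

*(ii) $f$ is measurable.*

*Let "almost all" mean outside a nowhere dense set in case (i), and outside a null set in case (ii). Then, for almost all $E\in\Omega$, every $F_v(E)$ is the unique optimal cyclic order of $E$.*

**Proof:** In both cases, translates and finite unions of exceptional sets are exceptional, and no nonempty open set is exceptional.

*Step 1: A limiting form of Lemma 7.* Fix distinct $q,b,x$ and $t\ge0$, and write $E_t=E+t\Delta(q,b,x)$. We claim that, for almost all $E$ with $E,E_t\in\Omega$,

$$\text{if }\sigma=F_q(E)\text{ orients }(q,b,x),\text{ then }\sigma'=F_x(E_t)\text{ satisfies }\sigma(q,x)\subseteq\sigma'(q,x). \tag{3}$$

Fix $\sigma$. In Lemma 7, take $t_b=t+\varepsilon$, take $t_i=\varepsilon$ for the other $i\in B$, and take $t_a=\varepsilon^2$ for $a\in A$. For small $\varepsilon$, this proves the inclusion for $F_x(E_t+Z_\varepsilon)$, where $Z_\varepsilon\to0$ does not depend on $E$.

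In case (i), local constancy at $E_t$ gives (3). In case (ii), continuity of translation in $L^1$ shows that $F_x(\cdot+Z_\varepsilon)$ converges locally in measure to $F_x$. A subsequence converges almost everywhere. As there are finitely many cyclic orders, (3) follows again.

*Step 2: All $F_v(E)$ coincide, for almost all $E$.* Apply (3) with $t=0$ to the three cyclic shifts of a triple $(a,b,c)$. This shows that $F_a(E)$, $F_b(E)$, and $F_c(E)$ agree on its orientation.

Let $v$ be a fourth label, and let $a,b,c$ appear in this order in $f(E-v)$. Then $(v,a,b)$ and $(v,b,c)$ are oriented by $F_v(E)$, and hence by $F_b(E)$. So $c,v,a$ appear in this order in $f(E-b)$, and $F_b(E)$ orients $(a,b,c)$, just as $F_v(E)$ does. Thus all $F_v(E)$ agree on all triples. We denote their common value by $F(E)$.

*Step 3: Monotonicity.* Fix $(a,b,c)$ and $t\ge0$, and write $E_t=E+t\Delta(a,b,c)$. We claim that, for almost all $E$ with $E,E_t\in\Omega$,

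$$\text{if }F(E)\text{ orients }(a,b,c),\text{ then }F(E_t)=F(E). \tag{4}$$

Let $\sigma=F(E)$ and $\sigma'=F(E_t)$. By (3), $\sigma(a,c)\subseteq\sigma'(a,c)$. Hence $\sigma'$ orients $(a,b,c)$, and $\sigma'(c,a)\subseteq\sigma(c,a)$. Cyclic shifts give the same inclusion for the arcs from $a$ to $b$ and from $b$ to $c$. In both orders, these three arcs partition $V\setminus\{a,b,c\}$, so all three inclusions are equalities.

The arc $I=\sigma(a,b)$ is a final segment of both $f(E-b)$ and $f(E_t-b)$. Since $E|_I=E_t|_I$, it has the same internal order in both, by (A1). The same holds for the other two arcs, so $\sigma=\sigma'$.

*Step 4: Optimality.* Let $E_1\in\Omega$ have a unique optimal cyclic order $\pi$. This excludes only a subset of finitely many hyperplanes. It suffices to show that $F=\pi$ at almost all points near $E_1$.

Fix $d\in V$, and write $\pi=(d,\pi')$. Define a matrix on $V\setminus\{d\}$ in which the $k$-th label of $\pi'$ has margin $\varepsilon|V|^{-2k}$ over each later label. In the restriction to any final segment, all labels but the first have negative score. Hence (A1) and (A2) force $f=\pi'$ in a neighborhood of this matrix. Let $E_0$ be the corresponding circulation. Choose $\varepsilon>0$ so small that $E_0\in\Omega$ and that $\pi$ is optimal for $D=E_1-E_0$.

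For each cyclic order $\sigma=(d,\sigma')\ne\pi$, choose a minimal common interval $I_\sigma$ of $\pi'$ and $\sigma'$ on which they differ. The restriction of $\pi'$ to this interval is optimal for $D|_{I_\sigma}$, so Lemma 8 applies. In the resulting decomposition, replace each generator $[i\to j]$ by $\Delta(i,j,d)$. We obtain nonnegative combinations $P_\sigma$ and $S_\sigma$ of triangles, oriented by $\pi$ and $\sigma$ respectively, such that

$$P_\sigma|_{I_\sigma}=(D+S_\sigma)|_{I_\sigma}. \tag{5}$$

For a large integer $h$ and a circulation $Z$ in a small ball around 0, let

$$G_k=E_0+Z+\frac kh D,\qquad k=0,\dots,h.$$

All these points lie in $\Omega$, as do all points reached from them by adding any $P_\sigma/h$ or $S_\sigma/h$ one triangle at a time. With $h$ fixed, there are finitely many such points, each a translate of $Z$. Thus, for almost all $Z$, Steps 2 and 3 apply to all these points and additions, and $F(G_0)=\pi$.

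Suppose that $F(G_k)=\pi$ and $F(G_{k+1})=\sigma\ne\pi$. By (4),

$$F(G_k+P_\sigma/h)=\pi,\qquad F(G_{k+1}+S_\sigma/h)=\sigma.$$

By (5), these two circulations have the same restriction to $I_\sigma$. In each cyclic order, $I_\sigma$ becomes a final segment when we cut at the label that follows it. By (A1), $\pi$ and $\sigma$ therefore agree on $I_\sigma$, a contradiction. Hence $F(E_1+Z)=F(G_h)=\pi$. □

With these lemmas, we can prove the two parts of the theorem.

**Proof of Theorem 4(a):** Let $K(M)=\max_\pi\mathrm{val}_\pi(M)$, so that $K(M)\le\sum_{i<j}|M(i,j)|$. We prove the claim under the weaker assumption $K(M)<1$, by induction on $|C|$. The case $|C|=1$ is trivial.

Let $V=C\cup\{d\}$ for a new label $d$, and let $\Omega=\{E\in\mathcal E\mid K(E)<1\}$. This set is open and convex. Deleting a label $v$ never increases $K$, since $v$ can be reinserted first or last, which changes the value by $\pm s(v)$. In particular, $|E(i,j)|\le K(E)$, so $\Omega\subseteq\mathcal B$. Moreover, the induction hypothesis applies to $E-x-q$ for all $E\in\Omega$ and $x\ne q$.

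*Rotation.* Suppose $F_q(E)=\sigma$, and let $x$ be the predecessor of $q$ in $\sigma$. Lemma 7 with $A=\emptyset$, followed by (A1), gives

$$F_x\Bigl(E+\sum_{i\ne q,x}t_i\Delta(q,i,x)\Bigr)=\bigl(x,\ q,\ f(E-x-q)\bigr) \tag{6}$$

for all positive $t_i$ for which both circulations lie in $\Omega$.

Call $\sigma$ *stable* at $E$ if, for any two consecutive labels $x,q$, the remaining arc, in its order, is the unique Kemeny ranking of $E-x-q$. Stability is an open condition. If $\sigma$ is stable at $E$, the induction hypothesis shows that the right-hand side of (6) is again $\sigma$.

The triangles in (6), taken over all consecutive pairs of $\sigma$, span $\mathcal E$. To see this, number the labels along $\sigma$. The available triangles include all $\Delta(i,k,k+1)$, and the identity

$$\Delta(i,j,k+1)=\Delta(i,j,k)+\Delta(i,k,k+1)-\Delta(j,k,k+1)\qquad(i<j<k)$$

yields all others by induction on $k$. The combinations of the available triangles with coefficients in $(0,\eta)$ therefore form an open set $O_\sigma(\eta)$.

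Now suppose that $F_q(G)=\sigma$ for some $q$, that the closure of $G+O_\sigma(\eta)$ lies in $\Omega$, and that $\sigma$ is stable throughout this closure. Then

$$F_v(G+Z)=\sigma\qquad\text{for all }v\in V\text{ and }Z\in O_\sigma(\eta). \tag{7}$$

Indeed, apply (6) once around the cycle and continue until $v$ is reached, dividing the coefficients of $Z$ among the steps.

*Local constancy.* Every nonempty open subset of $\Omega$ contains a ball $U$ on which, for each proper subset of $V$, the rankings of that subset have distinct values in a fixed order. The same then holds for the cyclic orders of $V$.

Start at any point of $U$ and apply (6) repeatedly, with coefficients small enough to remain in $U$. By the induction hypothesis, each step replaces an arc by its Kemeny ranking. It therefore leaves the cyclic order unchanged or replaces it by one of higher value. Eventually the cyclic order is a constant $\sigma$. Since the steps then run through all consecutive pairs, $\sigma$ is stable on $U$. By (7), all $F_v$ are constant on a nonempty open subset of $U$. Thus assumption (i) of Lemma 9 holds.

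*Removing the exceptional set.* Let $M$ have a unique Kemeny ranking and $K(M)<1$. Let $E\in\Omega$ be the circulation with $E-d=M$, and $\pi$ its unique optimal cyclic order. Near $E$, the order $\pi$ remains uniquely optimal and hence stable. For small $\eta$, Lemma 9 provides a point $G$ in the open set $E-O_\pi(\eta)$ with $F_d(G)=\pi$. By (7), $F_d(E)=\pi$. Thus $f(M)$ is the Kemeny ranking.

The same proof works over the rationals. The set $\Omega$ is defined by finitely many strict rational linear inequalities, all coefficients can be chosen rational, Farkas' lemma holds over $\mathbb Q$, and only finite intersections of dense open sets occur. □

**Proof of Theorem 4(b):** Let $M$ be a matrix on $C$ with $|C|=m\ge2$, entries in $(-1,1)$, and a unique Kemeny ranking $\pi$. Almost every relation is of this kind, so it suffices to show that $f=\pi$ almost everywhere near $M$.

Let $V=C\cup\{d_1,\dots,d_m\}$. Let $E_k$ be the circulation on $C\cup\{d_k\}$ that extends $M$, padded with zeros to $V$, and put $E=\frac1m\sum_kE_k$. Then $E|_C=M$, and $E\in\mathcal B$ because $|E(d_k,i)|=|s(i)|/m<1$.

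The value of a cyclic order on $E_k$ equals the value on $M$ of the ranking of $C$ read off from $d_k$. A cyclic order is therefore optimal for $E$ exactly if $\pi$ is read off from every $d_k$. In any such order, $C$ is an arc ordered by $\pi$. The optimal cyclic orders of all circulations $E'$ sufficiently close to $E$ are among these orders.

Apply Lemma 9(ii) with $\Omega=\mathcal B$, and cut at the label following $C$. By (A1), we obtain $f(E'|_C)=\pi$ for almost all $E'$ near $E$. Restriction to $C$ is a surjective linear map, so Fubini's theorem gives $f=\pi$ almost everywhere near $M$. □
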